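# Testing Continuity of a Density without Undersmoothing in the Regression Discontinuity Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard check on a regression discontinuity design (RDD) asks whether the density of the running variable jumps at the cut-off. Bugni and Canay (2021) showed that a sign test on the $q$ nearest observations is asymptotically valid and consistent under a Lipschitz condition with unknown constant, provided $q\to\infty$ and $q=o(n^{2/3})$. That test has only trivial power against jumps of order $n^{-1/3}$. Under the same assumptions, we determine the exact maximin power envelope against regular alternatives of this order, among all pointwise asymptotically valid tests. We construct one test that reaches the envelope, to within any prescribed tolerance, simultaneously for all Lipschitz constants $L$ above a chosen floor. Its null rejection probability is at most the nominal level at every sample size outside $O(\log L)$ dyadic blocks, and this order is optimal. The envelope is strictly above the worst-case power of every linear bias-aware test that is given $L$.

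KEYWORDS: Regression discontinuity design, sign tests, undersmoothing, power envelope, density.

JEL classification codes: C12, C14.

## 1 Introduction

In the RDD, a unit is treated when its running variable exceeds a known cut-off. If units cannot control that variable precisely, its density should be continuous there (Lee, 2008). Tests of this implication are routinely reported. Those of McCrary (2008) and Cattaneo, Jansson and Ma (2020) rely on derivatives of the density.

Bugni and Canay (2021), henceforth BC, dispense with derivatives by counting how many of the $q$ observations nearest to the cut-off lie above it. Their Theorem 4.3 gives asymptotic validity, consistency, and power against jumps of order $q^{-1/2}$. It requires a Lipschitz condition at the cut-off and the undersmoothing condition $q=o(n^{2/3})$, and BC leave the optimal choice of $q$ open. The spacings test of Firmin (2026) needs the same growth condition. One can take $q$ of order $n^{2/3}$ by using bias-aware critical values (Donoho, 1994; Armstrong and Kolesár, 2018, 2020; see Freeman, 2026, on their local power), but the Lipschitz constant must then be supplied.

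This paper removes undersmoothing while keeping BC's assumptions. Our test has three properties.

First, it detects every jump of larger order than $n^{-1/3}$ with probability tending to one. This includes BC's local alternatives for every sequence $q$ they allow.

Second, against regular alternatives of order $n^{-1/3}$, it comes arbitrarily close to the largest worst-case power available to any asymptotically valid test, including tests designed for the true constant.

Third, its validity has a finite-sample form. Under each null distribution, the sample sizes at which it over-rejects occupy a bounded number of blocks $[2^j,2^{j+1})$. The bound is logarithmic in the unknown constant and does not otherwise depend on the distribution.

The idea is to compute the smallest Lipschitz constant compatible with the signs of the ordered observations, and to act as if it were the true one. This goes wrong only when a steep feature of the density is large enough to distort the test but too small to be recognized. As $n$ grows, each such feature is recognized, and the estimated constant rises by a fixed factor. That can happen only logarithmically many times.

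Several ingredients come from earlier work. Roughness can be bounded from below using data (Donoho, 1988; Kolesár and Rothe, 2018). Selecting the simplest model that passes checks at many scales is the idea of Lepski (1990) and Davies and Kovac (2001). Topological arguments about pointwise testability appear in Dembo and Peres (1994). The work closest in aim is Schennach (2020), who avoids undersmoothing by estimating a bias bound from the decay of a Fourier transform. A Lipschitz bound at one point does not provide such decay. Adaptive confidence sets for whole functions have been obtained under self-similarity, separation or pointwise coverage (Giné and Nickl, 2010; Hoffmann and Nickl, 2011; Bull and Nickl, 2013). What we add is the exact envelope for pointwise valid tests of continuity, together with a test that approaches it under the optimal bound on over-rejection.

Our results are consistent with the impossibility of uniformly valid adaptation (Low, 1997; Armstrong and Kolesár, 2018). The number of exceptional blocks is controlled uniformly, but their location is not. We show that this is unavoidable.

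Section 2 sets up the problem and Section 3 describes the test. Section 4 states the results and Section 5 concludes. All proofs are in the appendices.

## 2 Setup and notation

Let $Z_1,\dots,Z_n$ be i.i.d. with distribution $P$, and let the cut-off be zero. Writing $f^+$ and $f^-$ for the one-sided limits of the density at zero, we test
$$H_0:f^+=f^-\quad\text{vs.}\quad H_1:f^+\ne f^- \tag{1}$$
at level $\alpha\in(0,1)$.

Let $D=2\cdot\mathbf 1\{Z\ge0\}-1$, let $G$ be the distribution function of $|Z|$, and put
$$m(r)=E[D\mid |Z|=r],\qquad \mu_P(u)=m(G^{-1}(u)),\quad 0<u<1 .$$
Let $\mathbf P$ be the set of distributions for which there are $\theta$ and $L<\infty$ with
$$|\mu_P(u)-\theta|\le Lu\quad\text{for almost every }u\in(0,1). \tag{2}$$
The number $\theta=\theta(P)$ is unique, and $L(P)$ denotes the smallest possible $L$. Put $\mathbf P_0=\{P\in\mathbf P:\theta(P)=0\}$. Lemma 4.1 below shows that BC's assumptions imply (2) with $\theta=(f^+-f^-)/(f^++f^-)$.

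Our benchmark is the Gaussian experiment
$$Y(t)=\int_0^t g(s)\,ds+B(t),\qquad t\ge0,$$
where $B$ is a standard Brownian motion. Let $\mathcal G(\vartheta)$ be the set of measurable $g$ with $|g(t)-\vartheta|\le t$ for all $t$. A *Gaussian test* is a Borel function $\psi$ of $Y$ with values in $[0,1]$. Its size is $\sup_{g\in\mathcal G(0)}E_g\psi$. For $\Delta>0$, define
$$\beta_\psi(\Delta)=\inf_{|\vartheta|\ge\Delta}\ \inf_{g\in\mathcal G(\vartheta)}E_g\psi,\qquad 
\beta^*(\Delta)=\sup\{\beta_\psi(\Delta):\psi\text{ has size at most }\alpha\}. \tag{3}$$

Throughout, $\zeta$ is standard normal with distribution function $\Phi$ and density $\varphi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. We write $\mathrm{cv}_\alpha(b)$ for the $(1-\alpha)$-quantile of $|\zeta+b|$.

## 3 A rescaled sign test via $g$-order statistics

As in BC, order the sample by $|Z_i|$, breaking ties by index. Let $D_{[j]}$ be the sign of the $j$th observation and let
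$$W_k=\sum_{j\le k}D_{[j]},\qquad 0\le k\le n .$$
BC's test rejects for large $|W_q|$. We use the whole path, interpolated linearly between integers and held constant after $n$. For $\lambda>0$, put
$$q_\lambda=(n/\lambda)^{2/3},\qquad Y_\lambda(t)=W_{q_\lambda t}/\sqrt{q_\lambda}.$$

A *template* is a Gaussian test $\psi$ that depends only on the path on some bounded interval $[0,T]$ and has two further properties.

- **(T1)** As a function on $C[0,T]$, it is continuous outside a set of Wiener measure zero.
- **(T2)** For every $C$ there is $\bar\vartheta$ such that $\psi(y)=1$ whenever $\sup_{t\le T}|y(t)-\vartheta t|\le C$ for some $|\vartheta|\ge\bar\vartheta$.

Fix a tolerance $\epsilon\in(0,\alpha/4)$ and a template $\psi$ of size at most $\alpha-2\epsilon$. Our test is
$$\phi_n=\psi(Y_{\hat\lambda}), \tag{4}$$
with $\hat\lambda$ defined in Section 3.1.

**Remark 3.1.** An explicit nonrandomized template is the bias-aware test with triangular kernel $w_h(t)=\sqrt{3/h^3}\,(h-t)_+$. It rejects when
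$$\Big|\int w_h\,dY\Big|=\sqrt{3/h^3}\,\Big|\int_0^hY(t)\,dt\Big|>\mathrm{cv}_{\alpha-2\epsilon}\Big(\frac{h^{3/2}}{2\sqrt3}\Big).$$
With this template, (4) is a weighted sign test on about $h(n/\hat\lambda)^{2/3}$ observations.

### 3.1 Data-dependent rule for $q$

Fix a floor $\lambda_0>0$ and a ratio $\gamma>1$, and let $\lambda_i=\gamma^i\lambda_0$ for $i\ge0$. Put
$$x=\sqrt{\tfrac12\log(2/\epsilon)},\qquad e_\lambda(k)=\sqrt{q_\lambda}+k/\sqrt{q_\lambda}.$$
Say that $\lambda$ *fits* if there is $a\in\mathbf R$ such that
$$|W_k-W_j-a(k-j)|\le\frac{\lambda(k^2-j^2)}{2n}+4x\,e_\lambda(k)\quad\text{for all integers }0\le j<k\le n. \tag{5}$$
Each inequality confines $a$ to an interval, so one only has to check that these intervals intersect. Every $\lambda\ge2n$ fits with $a=0$. The test is computed in three steps.

**Step 1.** Compute $W_1,\dots,W_n$.

**Step 2.** Let $\hat\lambda$ be the smallest $\lambda_i$ that fits.

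**Step 3.** Reject with probability $\psi(Y_{\hat\lambda})$.

## 4 Asymptotic framework and formal results

The following restates Assumption 4.1(i′) and (ii) of BC, the conditions of their Theorem 4.3.

**Assumption 4.1.** For some $\delta>0$ and $C_P\in(0,\infty)$, $P$ has a density $f$ on $(-\delta,\delta)$ with $|f(\pm r)-f^\pm|\le C_Pr$ for $0<r<\delta$. Moreover $\bar f:=f^++f^->0$.

**Lemma 4.1.** *Under Assumption 4.1, $P\in\mathbf P$, and*
$$\theta(P)=\frac{f^+-f^-}{\bar f},\qquad L(P)\le\max\Big\{\frac{16C_P}{\bar f^2},\frac4{\delta\bar f}\Big\}.$$

### 4.1 Results under the null hypothesis

A *dyadic block* is a set $\{n:2^j\le n<2^{j+1}\}$ with $j\ge0$ an integer.

**Theorem 4.1.** *There is a constant $K$, depending only on $(\alpha,\epsilon,\gamma,\lambda_0,\psi)$, such that the following hold for every $P\in\mathbf P_0$.*

*(a) With $L=\max\{L(P),\lambda_0\}$, the set $\{n:E_P\phi_n>\alpha\}$ meets at most $K(1+\log(L/\lambda_0))$ dyadic blocks.*

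*(b) If $L(P)\le\lambda_0$, then $E_P\phi_n\le\alpha$ for all $n\ge K$.*

A researcher who believes a bound on $L(P)$ can use it as $\lambda_0$. Part (b) then gives uniform validity if the bound is right, and part (a) still applies if it is wrong.

### 4.2 Results under local alternatives

Call a sequence $P_n\in\mathbf P$ *$L$-regular* if $L(P_n)\le L$ for all large $n$, and $\mu_{P_n}\to\mu_P$ in $L^1(0,1)$ for some $P\in\mathbf P_0$ with $L(P)=L$. Such a sequence approaches a null distribution and, apart from its jump, is no steeper than that distribution.

For example, draw $Z$ from $P\in\mathbf P_0$ and replace it by $|Z|$ with probability $\theta_n\to0$. Then $\mu_{P_n}=\theta_n+(1-\theta_n)\mu_P$, and the sequence is $L(P)$-regular.

**Theorem 4.2.** *Let $P_n\in\mathbf P$ and $\theta_n=\theta(P_n)$.*

*(a) If $L(P_n)$ is bounded and $n^{1/3}|\theta_n|\to\infty$, then $E_{P_n}\phi_n\to1$.*

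*(b) If $P_n$ is $L$-regular with $L\ge\lambda_0$, and $|\theta_n|\ge\Delta(L/n)^{1/3}$ for all large $n$, then*
$$\liminf_nE_{P_n}\phi_n\ge\beta_\psi(\gamma^{-1/3}\Delta)-\epsilon .$$
*For $L=\lambda_0$, regularity can be replaced by $L(P_n)\le\lambda_0$.*

For any sequence of tests $\tilde\phi=(\tilde\phi_n)$, let $\underline\beta(\tilde\phi;L,\Delta)$ be the infimum of $\liminf_nE_{P_n}\tilde\phi_n$ over all $L$-regular sequences that, for large $n$, satisfy Assumption 4.1 and $|\theta(P_n)|\ge\Delta(L/n)^{1/3}$. The next theorem is our main result.

**Theorem 4.3.** *Fix $\Delta,\lambda_0,\eta>0$. There are $\epsilon$, $\gamma$ and $\psi$ for which the test (4) has the following properties under Assumption 4.1.*

*(a) Under $H_0$, $E_P\phi_n\le\alpha$ for all but finitely many $n$, with the exceptions bounded as in Theorem 4.1.*

*(b) Under $H_1$, $E_P\phi_n\to1$. The same holds along any sequence of distributions with $C_P$, $1/\delta$ and $1/\bar f$ bounded and $n^{1/3}|\theta(P_n)|\to\infty$.*

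*(c) $\underline\beta(\phi;L,\Delta)\ge\beta^*(\Delta)-\eta$ for every $L\ge\lambda_0$.*

*Conversely, fix $L>0$. If a sequence of tests $\tilde\phi$ has $\limsup_nE_P\tilde\phi_n\le\alpha$ at every null distribution satisfying Assumption 4.1 with $L(P)\le L$, then*
$$\underline\beta(\tilde\phi;L,\Delta)\le\beta^*(\Delta). \tag{6}$$

The competitor in (6) may depend on $L$, may use the data in any way, and need not be uniformly valid.

**Remark 4.1.** Let $q\to\infty$ with $q=o(n^{2/3})$, and let $L(P_n)$ be bounded. When $\sqrt q\,\theta_n$ has a finite nonzero limit, BC's test has limiting power below one, while ours has limiting power one. When $\theta_n=O(n^{-1/3})$, decomposition (A-1) and Lemma B.1 give $W_q/\sqrt q\Rightarrow N(0,1)$, so BC's test has limiting power $\alpha$.

The envelope can be located closely. Let $\beta^{\rm lin}(\Delta)$ be the supremum in (3) restricted to linear tests $\mathbf 1\{|\int w\,dY|>c\}$, with $w\in L^2$ compactly supported. Bias-aware kernel tests have this form.

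**Theorem 4.4.** *With $d=\sqrt{\Delta^3/6}$,*
$$\Phi\big(5d/4-\mathrm{cv}_\alpha(d/4)\big)\le\beta^{\rm lin}(\Delta)<\beta^*(\Delta)\le\Phi(d-z_\alpha).$$
*The lower bound is achieved or exceeded by the triangular kernel with $h=\Delta/2$.*

The outer bounds come from the calculations of Donoho (1994) and Armstrong and Kolesár (2018). The strict inequality shows that a nonlinear template is needed to approach the envelope. The gain is small at conventional levels: for $\alpha=0.05$ and $d=2.5$, all four quantities lie between $0.798$ and $0.804$. The explicit template of Remark 3.1 is therefore nearly optimal there.

### 4.3 Limits to further improvement

Theorem 4.3 has three qualifications: the test may be conservative, some sample sizes are exceptional, and part (c) concerns regular sequences. None of them can be removed.

**Theorem 4.5.** *Let $\tilde\phi$ be any sequence of tests and let $\Delta>0$. All distributions below satisfy Assumption 4.1.*

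*(a) Let $L>0$. If $E_P\tilde\phi_n\to\alpha$ for every null distribution with $L(P)\le L$, then $\underline\beta(\tilde\phi;L,\Delta)\le\alpha$.*

*(b) Suppose $\inf_{L\ge\lambda_0}\underline\beta(\tilde\phi;L,\Delta)>\alpha$. Then there is $\Gamma>1$ such that, for all positive integers $r$ and $n_0$, some null distribution with $L(P)=\Gamma^r\lambda_0$ has $E_P\tilde\phi_n>\alpha$ at sample sizes in $r$ distinct dyadic blocks beyond $n_0$.*

*(c) Suppose $\limsup_nE_P\tilde\phi_n\le\alpha$ for the uniform distribution on $(-1,1)$. Then there are $P_{n,L}$, with $L(P_{n,L})\le L$ and $\theta(P_{n,L})=\Delta(L/n)^{1/3}$ for large $n$, such that*
$$\limsup_{L\to\infty}\ \liminf_nE_{P_{n,L}}\tilde\phi_n\le\alpha .$$

Part (a) shows that any test whose null rejection probability always tends exactly to $\alpha$ shares the limitation in Remark 4.1. Part (b) shows that the order $\log L$ in Theorem 4.1 is sharp. It also rules out uniform asymptotic validity over $\{L(P)\le\Gamma\lambda_0\}$, a property that undersmoothed tests do have.

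## 5 Concluding remarks

Under BC's Lipschitz condition, the number of local observations can be chosen from the data at the order $n^{2/3}$. Against regular alternatives, the power lost by not knowing the constant can be made arbitrarily small.

Three limitations remain. The constant $L(P)$ refers to all quantiles of $|Z|$, so it can exceed the local slope of $\mu_P$ at zero. The constant $K$ in Theorem 4.1 is not explicit, and we have not studied performance at moderate sample sizes. Finally, BC's fixed-$q$ result needs only one-sided continuity, a setting our theorems do not cover.

## A Proof of the main results

Enlarge the probability space so that $|Z_i|=G^{-1}(U_i)$, where the pairs $(U_i,D_i)$ are i.i.d., $U_i$ is uniform, and $E[D_i\mid U_i]=\mu_P(U_i)$. Given $U=(U_1,\dots,U_n)$, the $D_{[j]}$ are independent with means $\mu_P(U_{(j)})$, as usual for induced order statistics (Bhattacharya, 1974).

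Put $\nu=\mu_P-\theta$ and $V(u)=\int_0^u\nu$. Then
$$W_k=\theta k+nV(k/n)+M_k+R_k, \tag{A-1}$$
where
$$M_k=\sum_{j\le k}\big(D_{[j]}-\mu_P(U_{(j)})\big),\qquad R_k=\sum_{j\le k}\nu(U_{(j)})-nV(k/n).$$
Define the events
$$\mathcal A(\lambda)=\{|M_k|\le xe_\lambda(k)\ \forall k\le n\},\qquad 
\mathcal E=\{|R_k|\le xk/(2\sqrt{q_{\lambda_0}})\ \forall k\le n\}.$$
For real $n>0$, measure how visibly $P$ violates the bound $\lambda$ by
$$F_P(\lambda,n)=\sup_{0\le w<u\le1}\frac{n\big[\,|V(u)-V(w)|-\lambda(u^2-w^2)/2\,\big]_+}{e_\lambda(nu)} .$$
By Lebesgue's differentiation theorem, $F_P(\lambda,n)=0$ if and only if $\lambda\ge L(P)$.

For the converse results, let $Q_\mu$ have density $\frac12(1+\mathrm{sgn}(z)\mu(|z|))$ on $(-1,1)$, where $|\mu|\le1$. Then $\mu_{Q_\mu}=\mu$. If $|\mu(u)-\theta|\le Lu$, Assumption 4.1 holds with $C_P=L/2$ and $\delta=\bar f=1$. Pinsker's inequality, with the Kullback–Leibler divergence bounded by the $\chi^2$ divergence, gives
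$$\mathrm{TV}(Q_\mu^n,Q_{\mu'}^n)^2\le\frac n2\int_{\{\mu\neq\mu'\}}\frac{(\mu-\mu')^2}{1-\mu'^2}. \tag{A-2}$$
We write $\mathcal H$ for the linear space of bounded, compactly supported, measurable functions on $[0,\infty)$.

### A.1 Proof of Lemma 4.1

Let $\theta=(f^+-f^-)/\bar f$ and $r_0=\min\{\delta,\bar f/(4C_P)\}$. For $0<r<r_0$ we have $f(r)+f(-r)\ge\bar f/2$, and hence $G(r)\ge\bar fr/2$. Since $(1-\theta)f^+=(1+\theta)f^-$,
$$|m(r)-\theta|=\frac{|(1-\theta)f(r)-(1+\theta)f(-r)|}{f(r)+f(-r)}\le\frac{4C_Pr}{\bar f}\le\frac{8C_P}{\bar f^2}G(r).$$
This proves (2) for $u<G(r_0-)$. For larger $u$ we have $u\ge\bar fr_0/2$, so $|\mu_P(u)-\theta|\le2\le4u/(\bar fr_0)$. ∎

### A.2 Proof of Theorem 4.1

Let $L=\max\{L(P),\lambda_0\}$. We claim there are $\xi\in(0,x]$ and $K_1$, not depending on $P$, such that
$$E_P\psi(Y_\lambda)+P(\mathcal E^c)\le\alpha-\epsilon \tag{A-3}$$
whenever $P\in\mathbf P_0$, $n\ge K_1L^{12}$, $\lambda\in[\lambda_0,\gamma L]$ and $F_P(\lambda,n)\le\xi$.

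If not, (A-3) fails along a sequence of triples $(P,n,\lambda)$ with $n/L^{12}\to\infty$ and $F_P(\lambda,n)\to0$. Along it $q_\lambda\to\infty$, and $P(\mathcal E^c)\to0$ by Lemma B.1. By Lemma B.5, a subsequence of $Y_\lambda$ converges in law to $Y$ with some drift $g\in\mathcal G(0)$. That law is equivalent to Wiener measure on $C[0,T]$. Hence (T1) gives $E_P\psi(Y_\lambda)\to E_g\psi\le\alpha-2\epsilon$, a contradiction.

Enlarge $K_1$ so that $n\ge K_1L^{12}$ implies $n\ge\max\{\gamma L,\lambda_0^{-2}\}$. Discard all $n<K_1L^{12}$, and discard the blocks given by Lemma B.4 for this $\xi$. The number of blocks involved is at most $K(1+\log(L/\lambda_0))$.

For any remaining $n$, Lemma B.4 supplies a nonrandom grid value $\lambda^*\le\gamma L$ with $F_P(\lambda^*,n)\le\xi$. By Lemma B.3, $\hat\lambda=\lambda^*$ on $\mathcal A(\lambda^*)\cap\mathcal E$. Lemma B.2(a) and (A-3) now give
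$$E_P\phi_n\le E_P\psi(Y_{\lambda^*})+P(\mathcal E^c)+P(\mathcal A(\lambda^*)^c)\le\alpha .$$
This proves (a). If $L(P)\le\lambda_0$, Lemma B.4 discards nothing, which proves (b). ∎

### A.3 Proof of Theorem 4.2

*(a)* By Lemma B.3(a), every grid value $\lambda\ge\sup_nL(P_n)$ fits on $\mathcal A(\lambda)\cap\mathcal E$. Lemmas B.1 and B.2(b) then give $\hat\lambda=O_p(1)$. It therefore suffices to show that $\psi(Y_\lambda)\to1$ in probability for each fixed grid value $\lambda$.

For $k\le\lceil q_\lambda T\rceil$, the last three terms of (A-1) are uniformly $O_p(\sqrt{q_\lambda})$. This follows from $|V(u)|\le L(P_n)u^2/2$, Kolmogorov's inequality, and the definition of $\mathcal E$, respectively. Thus
$$\sup_{t\le T}|Y_\lambda(t)-\theta_n\sqrt{q_\lambda}\,t|=O_p(1).$$
Since $|\theta_n|\sqrt{q_\lambda}\to\infty$, (T2) completes the argument.

*(b)* Let $\lambda^*$ be the smallest grid value that is at least $L$. Then $\lambda^*<\gamma L$ and $F_{P_n}(\lambda^*,n)=0$ for large $n$.

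If $L=\lambda_0$, there is no smaller grid value. Otherwise let $P$ be the limit in the definition of regularity. For each $u$ and large $n$,
$$\Big|\theta_n-u^{-1}\int_0^u\mu_{P_n}\Big|\le Lu/2 .$$
Letting $n\to\infty$ and then $u\to0$ shows that $\theta_n\to0$. So the function $V$ of $P_n$ converges pointwise to that of $P$. For each $\lambda_i<L=L(P)$, some pair $w<u$ makes the bracket in the definition of $F_P$ positive. Since $n/e_{\lambda_i}(nu)\to\infty$, it follows that $F_{P_n}(\lambda_i,n)\to\infty$.

In both cases, Lemmas B.1–B.3 give $\liminf_nP_n\{\hat\lambda=\lambda^*\}\ge1-\epsilon$.

Every subsequence has a further subsequence along which $\theta_n\sqrt{q_{\lambda^*}}\to\vartheta$, where $\gamma^{-1/3}\Delta\le|\vartheta|\le\infty$. If $\vartheta$ is infinite, part (a) applies. Otherwise Lemma B.5 and (T1) give, along a further subsequence, $E_{P_n}\psi(Y_{\lambda^*})\to E_g\psi$ with $g\in\mathcal G(\vartheta)$. This limit is at least $\beta_\psi(\gamma^{-1/3}\Delta)$. ∎

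### A.4 Proof of Theorem 4.3

Choose $\epsilon<\alpha/4$ with $4\epsilon+3\epsilon/\alpha\le\eta$. Take $\psi_0$ of size at most $\alpha$ with $\beta_{\psi_0}(\Delta)\ge\beta^*(\Delta)-\epsilon$. Lemma B.6, applied to $(1-3\epsilon/\alpha)\psi_0$, gives a template $\psi$ of size at most $\alpha-2\epsilon$ with
$$\beta_\psi(\Delta)\ge\beta^*(\Delta)-2\epsilon-3\epsilon/\alpha .$$
Adding a constant $s$ to $g$ changes $E_g\psi$ by at most $|s|\sqrt T$. Hence $\beta_\psi(\gamma^{-1/3}\Delta)\ge\beta_\psi(\Delta)-\epsilon$ when $\gamma$ is close enough to one. Parts (a)–(c) now follow from Lemma 4.1 and Theorems 4.1 and 4.2.

For the converse, write $b=\underline\beta(\tilde\phi;L,\Delta)$ and fix $\xi>0$. The set
$$\mathcal M=\{\mu:|\mu(u)|\le\min(1,Lu)\text{ a.e.}\}$$
is complete in the $L^1$ metric, and $\mu\mapsto E_{Q_\mu}\tilde\phi_n$ is continuous for each $n$. The closed sets
$$\{\mu\in\mathcal M:E_{Q_\mu}\tilde\phi_n\le\alpha+\xi\ \ \forall n\ge N\},\qquad N\ge1, \tag{A-4}$$
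cover $\mathcal M$. By Baire's theorem, one of them contains a relatively open ball $\mathcal B$.

Modify the center of $\mathcal B$ on a short interval $(0,2v)$ to obtain $\mu^\circ\in\mathcal B$ that equals $0$ on $(0,v)$ and $Lu$ on $[v,2v)$. Then $L(Q_{\mu^\circ})=L$. For $g\in\mathcal H$, put
$$\mu_{n,g}(u)=(1-n^{-1/6})\mu^\circ(u)+(L/n)^{1/3}g\big((nL^2)^{1/3}u\big). \tag{A-5}$$
For large $n$ the two terms have disjoint supports and $|\mu_{n,g}|\le1$. Also $\mu_{n,g}\to\mu^\circ$ in $L^1$.

Let $g\in\mathcal H\cap\mathcal G(\vartheta)$ and $\theta_n=\vartheta(L/n)^{1/3}$. For large $n$,
$$|\mu_{n,g}(u)-\theta_n|\le Lu .$$
On $(0,v)$ this is the definition of $\mathcal G(\vartheta)$. On $[v,1)$ it holds because $|\theta_n|\le n^{-1/6}Lv$. Consequently $\mu_{n,g}\in\mathcal B$ eventually if $\vartheta=0$. If $|\vartheta|\ge\Delta$, then $Q_{\mu_{n,g}}$ is one of the sequences defining $b$.

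Lemma B.7 therefore gives a Gaussian test $\psi_\xi$ with
$$E_g\psi_\xi\le\alpha+\xi\ \text{ on }\mathcal H\cap\mathcal G(0),\qquad E_g\psi_\xi\ge b\ \text{ on }\mathcal H\cap\mathcal G(\vartheta),\ |\vartheta|\ge\Delta. \tag{A-6}$$
Lemma B.6 turns it into a test of size at most $\alpha+2\xi$ and worst-case power at least $b-\xi$. Multiplying that test by $\alpha/(\alpha+2\xi)$ shows that $\beta^*(\Delta)\ge(b-\xi)\alpha/(\alpha+2\xi)$. Let $\xi\to0$. ∎

### A.5 Proof of Theorem 4.4

*Upper bound.* The drifts $(\Delta-t)_+\in\mathcal G(\Delta)$ and $\min\{t,(\Delta-t)_+\}\in\mathcal G(0)$ are at $L^2$ distance $d$. The Neyman–Pearson lemma gives $\beta^*(\Delta)\le\Phi(d-z_\alpha)$.

*Linear tests.* Normalize $\|w\|_2=1$ and $\int w\ge0$, and let $b=\int t|w(t)|\,dt$. The smallest valid critical value is $\mathrm{cv}_\alpha(b)$. The resulting worst-case power is
$$\Pi(w)=P\Big\{\Big|\zeta+\Big(\Delta\int w-b\Big)_+\Big|>\mathrm{cv}_\alpha(b)\Big\}.$$
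The kernel $w_h$ has $b=h^{3/2}/(2\sqrt3)$ and $\int w_h=\sqrt{3h}/2$. Given $w$, choose $h$ with the same $b$. By Cauchy–Schwarz,
$$h\int w-b\le\int(h-t)|w(t)|\,dt\le\|(h-t)_+\|_2=h\int w_h-b,$$
so $\Pi(w)\le\Pi(w_h)$.

Write $b_1=\Delta\int w_h-b$. At $h=\Delta/2$ we have $b=d/4$ and $b_1=5d/4$, which gives the lower bound. The function $h\mapsto\Pi(w_h)$ is continuous and tends to $\alpha$ as $h\to0$. It exceeds $\alpha$ exactly when $b_1>b$, that is, when $h<3\Delta/2$. It therefore has a maximizer, at which $b_1>b$. Fix this $h$ and let $c=\mathrm{cv}_\alpha(b)>0$.

*Strict inequality.* Let $\tilde w$ be a unit vector orthogonal to $w_h$ in the span of $1$ and $t$ on $[0,h]$. Then $(X_1,X_2)=(\int w_h\,dY,\int\tilde w\,dY)$ is normal with identity covariance and some mean $m=(m_1,m_2)$.

The null means form a compact set. On it, $|m_1|$ attains its maximum $b$ only at the points $\pm m^0$ given by $g=\pm t$. The alternative means form a closed set on which $|m_1|\to\infty$ as $|m|\to\infty$. On it, $|m_1|$ attains its minimum $b_1$ only at the points $\pm m^1$ given by $g=\pm(\Delta-t)$.

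For a bounded measurable $\omega$ and small $s>0$, consider the test that rejects when
$$|X_1|>c-s\,\omega(\mathrm{sgn}(X_1)X_2).$$
Uniformly in $m$, its rejection probability is
$$P\{|\zeta+m_1|>c\}+s\int\omega\,p_m+O(s^2),$$
where
$$p_m(y)=\varphi(c-m_1)\varphi(y-m_2)+\varphi(c+m_1)\varphi(y+m_2)\ \propto\ \varphi(y)\cosh(cm_1+ym_2).$$

We have $m_2^0\ne0$, because $t$ is not a multiple of $w_h$ on $[0,h]$. If $p_{m^0}$ and $p_{m^1}$ were proportional, the two hyperbolic cosines would have the same growth rate and the same minimizer. That would force $b=b_1$. So the two functions are linearly independent, and we can choose $\omega$ with
$$\int\omega\,p_{m^0}<0<\int\omega\,p_{m^1}.$$

By continuity, these inequalities hold with a fixed margin in neighborhoods of $\pm m^0$ and $\pm m^1$. Outside those neighborhoods, the linear test has a fixed slack in size and in power, respectively. For small $s$, the perturbed test thus has size at most $\alpha$ and worst-case power strictly above $\beta^{\rm lin}(\Delta)$. ∎

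### A.6 Proof of Theorem 4.5

*(a)* Repeat the converse argument of Section A.4, with the condition $|E_{Q_\mu}\tilde\phi_n-\alpha|\le\xi$ in (A-4). The tests in (A-6) then satisfy $|E_g\psi_\xi-\alpha|\le\xi$ on $\mathcal H\cap\mathcal G(0)$. Let $\bar\psi$ be a weak limit point of $\psi_\xi$ as $\xi\to0$, in $L^2$ of Wiener measure. The likelihood ratios for $g\in\mathcal H$ lie in that space. Hence $E_g\bar\psi=\alpha$ on $\mathcal H\cap\mathcal G(0)$, and $E_g\bar\psi\ge\underline\beta(\tilde\phi;L,\Delta)$ at $g=(\Delta-t)_+$.

If $g\in\mathcal H$ vanishes near zero, then $sg\in\mathcal G(0)$ for small $|s|$. The function $s\mapsto E_{sg}\bar\psi$ is analytic, so $E_g\bar\psi=\alpha$. Such $g$ are $L^2$-dense in $\mathcal H$, and $g\mapsto E_g\bar\psi$ is $L^2$-continuous. Thus $E_g\bar\psi=\alpha$ on all of $\mathcal H$, which proves (a).

*(b)* Let $\beta>\alpha$ be the infimum in the statement. Choose $\Gamma>1$ with $\sqrt{\Delta^3/(2\Gamma)}\le(\beta-\alpha)/2$, and let $L_r=\Gamma^r\lambda_0$. We construct nonnegative functions $\mu_r$ that vanish near zero, such that $L(Q_{\mu_r})=L_r$ and the test over-rejects at $Q_{\mu_r}$ in $r$ blocks beyond $n_0$. Start with $\mu_0(u)=\lambda_0u\,\mathbf 1\{v_0\le u<2v_0\}$ for a small $v_0$.

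Given $\mu_r$, let $\theta_n=\Delta(L_r/n)^{1/3}$ and $v_n=\theta_n/(L_r+L_{r+1})$. Define
$$\mu_n'(u)=\mu_r(u)+(\theta_n-L_ru)_+,\qquad \mu_n''(u)=\mu_n'(u)\,\mathbf 1\{u\ge v_n\}.$$
For large $n$, the two terms of $\mu_n'$ have disjoint supports. Since $0\le\mu_r(u)\le L_ru$, the sequence $Q_{\mu_n'}$ is $L_r$-regular with jump $\theta_n$. The test rejects it with probability at least $\beta-o(1)$.

The distribution $Q_{\mu_n''}$ is null and has constant $L_{r+1}$. By (A-2), the total variation distance between the two $n$-fold products is at most
$$\sqrt{n\theta_n^2v_n/2}\le\sqrt{\Delta^3/(2\Gamma)}\le(\beta-\alpha)/2 .$$
So $\tilde\phi_n$ over-rejects at $Q_{\mu_n''}$ for large $n$. Because $\mu_n''\to\mu_r$ in $L^1$, the $r$ earlier strict inequalities persist. Take $\mu_{r+1}=\mu_n''$ with $n$ large and in a new block.

*(c)* Apply Lemma B.7 with $\mu^\circ=0$ and with $1$ in place of $L$ in (A-5). This gives a Gaussian test $\bar\psi$ with $E_0\bar\psi\le\alpha$. The drift $g_L(t)=(\Delta L^{1/3}-Lt)_+$ corresponds to $\mu(u)=(\Delta(L/n)^{1/3}-Lu)_+$, which defines $P_{n,L}$.

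Now $\|g_L\|_2^2=\Delta^3/3$, so the likelihood ratios of the $g_L$ are bounded in $L^2$. Each depends only on the path up to time $t_L=\Delta L^{-2/3}$, which tends to zero. By reverse martingale convergence and Blumenthal's zero–one law,
$$E_0[\bar\psi\mid Y(t),\,t\le t_L]\to E_0\bar\psi\quad\text{in }L^2 .$$
Hence $\liminf_nE_{P_{n,L}}\tilde\phi_n\le E_{g_L}\bar\psi\to E_0\bar\psi\le\alpha$. ∎

## B Auxiliary results

**Lemma B.1.** *There is a universal $C$ such that $\|R_k\|_{12}\le CL(P)k^{3/2}/n$ for $1\le k\le n$. Consequently $P(\mathcal E^c)\le C'L(P)^{12}/n$, where $C'$ depends only on $x$ and $\lambda_0$.*

*Proof.* Write $L=L(P)$, $\bar\nu(u)=V(u)/u$ and $H=U_{(k+1)}$, with $U_{(n+1)}=1$. Given $H$, the sum $\sum_{j\le k}\nu(U_{(j)})$ is distributed as a sum of $k$ i.i.d. terms with mean $\bar\nu(H)$, each bounded by $LH$. By Hoeffding's inequality, the centered sum has norm at most $C\sqrt k\,L\|H\|_{12}$. Also $|\bar\nu'(u)|=|\nu(u)-\bar\nu(u)|/u\le3L/2$. Hence
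$$\|R_k\|_{12}\le C\sqrt k\,L\|H\|_{12}+\tfrac32Lk\,\|H-k/n\|_{12}.$$

It remains to show that $\|H-k/n\|_{12}\le C\sqrt k/n$. Represent $H=S_{k+1}/S_{n+1}$, where the $S_j$ are partial sums of standard exponentials. This ratio is independent of $S_{n+1}$. With $p=(k+1)/(n+1)$, the Marcinkiewicz–Zygmund inequality gives
$$(n+1)\|H-p\|_{12}\le\|S_{k+1}-pS_{n+1}\|_{12}\le C\big(\sqrt{k+1}+p\sqrt{n+1}\big)\le 2C\sqrt{k+1}.$$
Since $|p-k/n|\le1/n$, the first claim follows. Markov's inequality then gives $P(\mathcal E^c)\le C'L^{12}\sum_{k\le n}k^6n^{-8}\le C'L^{12}/n$. ∎

**Lemma B.2.** *(a) $P(\mathcal A(\lambda)^c)\le\epsilon$ for every $\lambda$.*

*(b) As $J\to\infty$, $P\big(\bigcap_{i=i_0}^{i_0+J}\mathcal A(\lambda_i)^c\big)\to0$ uniformly in $P$, $n$ and $i_0$.*

*Proof.* Condition on $U$. The increments of $M$ are independent and centered, and each has range at most two. So $\exp(sM_k-s^2k/2)$ is a supermartingale. Its maximal inequality, with $s=\pm2b$, gives
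$$P\{|M_k|>a+bk\text{ for some }k\mid U\}\le2e^{-2ab},\qquad a,b>0. \tag{B-1}$$
This remains true when any fixed set of increments is replaced by zero. Part (a) follows because $2e^{-2x^2}=\epsilon$.

For (b), fix an integer $p$ and $\rho>1$. For large $J$ we can select $p$ of the grid values whose successive $q_\lambda$ differ by factors of at least $\rho^2$. For each selected value, write $q=q_\lambda$ and split $M$ into three parts, made of the increments with $j\le q/\rho$, with $q/\rho<j\le\rho q$, and with $j>\rho q$. If $\mathcal A(\lambda)$ fails, one of the following occurs for some $k$.

1. The first part exceeds $xe_\lambda(k)/8$ in absolute value. By Kolmogorov's inequality, this has probability at most $64/(x^2\rho)$.
2. The second part exceeds $3xe_\lambda(k)/4$ in absolute value. By (B-1), this has probability at most $2(\epsilon/2)^{9/16}<2/3$.
3. The third part exceeds $xe_\lambda(k)/8$ in absolute value. Then $k>\rho q$, so $e_\lambda(k)\ge(\rho q+k)/(2\sqrt q)$. By (B-1), this has probability at most $2e^{-x^2\rho/128}$.

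The $p$ events of the second kind involve disjoint sets of increments, so they are conditionally independent. The probability in (b) is therefore at most
$$(2/3)^p+p\big(64/(x^2\rho)+2e^{-x^2\rho/128}\big).$$
Take first $p$ and then $\rho$ large. ∎

**Lemma B.3.** *Let $\lambda^*=\lambda_{i^*}$ satisfy $F_P(\lambda^*,n)\le x$, and let $C_1=8+31x$. The following hold on $\mathcal A(\lambda^*)\cap\mathcal E$.*

*(a) $\lambda^*$ fits.*

*(b) If $n\ge\max\{\lambda^*,\lambda_0^{-2}\}$ and*
$$F_P(\lambda_i,n)>C_1\gamma^{i^*-i}\quad\text{for all }i<i^*, \tag{B-2}$$
*then $\hat\lambda=\lambda^*$.*

*Proof.* On this event, the increment of $M+R$ between $j$ and $k$ is at most $3xe_{\lambda^*}(k)$ in absolute value. By (A-1), condition (5) holds with $a=\theta$. This proves (a).

For (b), suppose that $\lambda=\lambda_i<\lambda^*$ fits with some $a$. Put $r=\lambda^*/\lambda$ and $q=q_\lambda\in[1,n]$. Since $e_{\lambda^*}\le re_\lambda$, all integers $j<k$ satisfy
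$$\big|nV(k/n)-nV(j/n)+(\theta-a)(k-j)\big|\le\frac{\lambda(k^2-j^2)}{2n}+7xr\,e_\lambda(k). \tag{B-3}$$

Take $j=0$ and $k=\lceil q\rceil\le2q$. Then $e_\lambda(k)\le3\sqrt q$ and $\lambda k^2/(2n)\le2\sqrt q$. The hypothesis $F_P(\lambda^*,n)\le x$ gives $n|V(k/n)|\le(2+3x)r\sqrt q$. So (B-3) yields
$$|\theta-a|\le(4+24x)r/\sqrt q .$$
Substituting this back into (B-3) gives, for all integers $j<k$,
$$n|V(k/n)-V(j/n)|-\frac{\lambda(k^2-j^2)}{2n}\le(4+31x)r\,e_\lambda(k).$$

For real $w<u$, round $nw$ up and $nu$ down. Because $|\nu|\le2$, the two end pieces contribute at most $4$ to $n|V(u)-V(w)|$. If no interval remains after rounding, that quantity is itself at most $4$. As $e_\lambda\ge1$, we obtain $F_P(\lambda,n)\le C_1r$, which contradicts (B-2). ∎

**Lemma B.4.** *Fix $\xi>0$. There is $K_2$, depending only on $(\xi,\gamma,x)$, with the following property. Let $P\in\mathbf P$ and $I=\min\{i:\lambda_i\ge L(P)\}$. For every $n$ outside at most $K_2I$ dyadic blocks, some $i^*\le I$ satisfies both $F_P(\lambda_{i^*},n)\le\xi$ and (B-2).*

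*Proof.* Since $e_\lambda(nu)/n=\lambda^{-1/3}n^{-2/3}+u\lambda^{1/3}n^{-1/3}$,
$$s^{1/3}F_P(\lambda,n)\le F_P(\lambda,sn)\le s^{2/3}F_P(\lambda,n),\qquad s\ge1. \tag{B-4}$$
Choose $\Gamma>\max\{1/\xi,C_1\gamma\}$ and write $n=\Gamma^{3y}$. For $i<I$, the quantity $F_P(\lambda_i,n)$ is positive and finite. By (B-4), it equals one at a unique value $y=y_i$. It is at least $\Gamma^{y-y_i}$ for $y\ge y_i$, and at most $\Gamma^{y-y_i}$ for $y\le y_i$.

Set $\tau_{-1}=-\infty$ and $\tau_i=\max\{\tau_{i-1},y_i\}+1$ for $0\le i<I$. Discard the sample sizes with
$$y\in\bigcup_{i<I}[\tau_i-2,\tau_i].$$
Each of these intervals meets at most $6\log_2\Gamma+2$ dyadic blocks.

For any other $y$, let $i^*$ be the first $i<I$ with $\tau_i>y$, or $i^*=I$ if there is none. For $i<i^*$ we have $y\ge\tau_{i^*-1}\ge y_i+i^*-i$. Thus $F_P(\lambda_i,n)\ge\Gamma^{i^*-i}$, which gives (B-2).

If $i^*=I$, then $F_P(\lambda_{i^*},n)=0$. Otherwise $\tau_{i^*}>y+2$ and $\tau_{i^*-1}\le y$. These force $y_{i^*}>y+1$, so $F_P(\lambda_{i^*},n)\le1/\Gamma<\xi$. ∎

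**Lemma B.5.** *Consider a sequence of triples $(P,n,\lambda)$ with $P\in\mathbf P$ and $\lambda\ge\lambda_0$. Suppose that*
$$q_\lambda\to\infty,\qquad L(P)^{12}/n\to0,\qquad F_P(\lambda,n)\to0,\qquad \theta(P)\sqrt{q_\lambda}\to\vartheta\in\mathbf R .$$
*Then, along a subsequence, $Y_\lambda$ converges in law in $C[0,T]$ to $Y$ with some drift $g\in\mathcal G(\vartheta)$.*

*Proof.* Write $q=q_\lambda=O(n^{2/3})$ and $\bar k=\lceil qT\rceil$. We treat the terms of (A-1) in turn.

First, $\max_{j\le\bar k}|\mu_P(U_{(j)})|\le|\theta|+L(P)U_{(\bar k)}=o_p(1)$. The conditional variances of the increments of $M$ therefore tend to one uniformly, in probability. The increments are bounded, so the martingale functional central limit theorem gives $M_{qt}/\sqrt q\Rightarrow B(t)$.

Second, Lemma B.1 gives
$$\big\|\max_{k\le\bar k}|R_k|\big\|_{12}/\sqrt q=O\big(L(P)q^{13/12}/n\big)=o(1).$$

Third, the function $v(t)=nV(qt/n)/\sqrt q$ satisfies $v(0)=0$ and
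$$|v(t)-v(s)|\le(t^2-s^2)/2+F_P(\lambda,n)(1+t),\qquad 0\le s<t\le T.$$
These functions are asymptotically equicontinuous, so a subsequence converges uniformly. The limit has increments bounded by $(t^2-s^2)/2$. It is therefore the integral of a function bounded in absolute value by $t$. Linear interpolation changes $v$ by at most $2/\sqrt q$. Adding the term $\vartheta t$ completes the proof. ∎

**Lemma B.6.** *Suppose a Gaussian test $\psi_0$ has $E_g\psi_0\le a$ on $\mathcal H\cap\mathcal G(0)$, and $E_g\psi_0\ge b$ on $\mathcal H\cap\mathcal G(\vartheta)$ for all $|\vartheta|\ge\Delta$. Then for each $\xi>0$ there is a template $\psi$ of size at most $a+\xi$ with $\beta_\psi(\Delta)\ge b-\xi$.*

*Proof.* Choose $c\ge1$ with $P\{|\zeta|>c-1/2\}\le\xi/2$, and let $T=2c+1$. Put $\psi_1=E_0[\psi_0\mid Y(t),\,t\le T]$. Then $E_g\psi_1=E_{g\mathbf 1_{[0,T]}}\psi_0$.

If $g\in\mathcal G(\vartheta)$ with $|\vartheta|\le T$, then $g\mathbf 1_{[0,T]}\in\mathcal H\cap\mathcal G(\vartheta)$. Its likelihood ratio has $L^2$ norm at most $e^{2T^3}$ under Wiener measure. Bounded continuous functions are dense in that $L^2$ space, so there is a continuous $\psi_2:C[0,T]\to[0,1]$ within $\frac\xi2e^{-2T^3}$ of $\psi_1$. By Cauchy–Schwarz, $|E_g\psi_2-E_g\psi_1|\le\xi/2$ for all these $g$.

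Let $\psi=\max\{\psi_2,\mathbf 1\{|Y(1)|>c\}\}$, which satisfies (T1) and (T2). Under $g\in\mathcal G(\vartheta)$, the variable $Y(1)$ is normal with unit variance and mean within $1/2$ of $\vartheta$. The indicator thus adds at most $\xi/2$ to the size. It also gives power at least $1-\xi/2$ when $|\vartheta|>T$. ∎

**Lemma B.7.** *Let $|\mu^\circ|\le1$ vanish near zero, and define $\mu_{n,g}$ by (A-5). For any tests $\tilde\phi_n$, there are a subsequence and a Gaussian test $\bar\psi$ such that $E_{Q_{\mu_{n,g}}}\tilde\phi_n\to E_g\bar\psi$ along it for every $g\in\mathcal H$.*

*Proof.* For large $n$, the log-likelihood ratio of $g$ against $0$ is $\sum_i\log(1+X_{ni}(g))$, where
$$X_{ni}(g)=D_i\,(L/n)^{1/3}g\big((nL^2)^{1/3}|Z_i|\big).$$
Under $Q_{\mu_{n,0}}$ these variables are i.i.d., centered, linear in $g$ and uniformly $o(1)$, with $nEX_{ni}(g)^2=\|g\|_2^2$. A Taylor expansion and Lindeberg's theorem show that the log-likelihood ratios converge, jointly for finitely many $g$, to $\int g\,dB-\|g\|_2^2/2$. The experiments therefore converge to the Gaussian experiment indexed by $\mathcal H$, which is dominated by Wiener measure.

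By (A-2), the power functions are asymptotically Lipschitz in $g$ for the $L^2$ norm. A diagonal argument on a countable dense subset gives a subsequence along which they converge at every $g\in\mathcal H$.

We now use the asymptotic representation theorem for tests (van der Vaart, 1998, Theorem 15.1). It states that if experiments converge to a dominated experiment, then every pointwise limit of power functions is the power function of a test in the limit experiment. ∎
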